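\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pk}{\mathcal{P}_{\K_k}}
\newcommand{\Pks}{\mathcal{P}_{\K_k}^\Omega}
\newcommand{\cond}{\mathrm{cond}}

\title{A Short Proof of the Error Bound for Randomized Orthogonal Projection Methods on Symmetric Positive Definite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
For symmetric positive definite systems, Timsit, Grigori and Balabanov proved that the energy-norm error of a randomized orthogonal projection method (ROPM) is at most $(1+\alpha_k^2\beta_k^2)^{1/2}$ times the optimal error over the Krylov subspace, for two explicit coefficients $\alpha_k$ and $\beta_k$. We give a short proof, which consists in squaring one linear relation between the randomized and the standard residuals. It applies whenever the randomized estimate and the coefficients are defined, and it shows that the exact factor is $(1+\alpha_k^2\beta_k^2-(1-\alpha_k)^2)^{1/2}$.

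\section{Introduction}

Krylov solvers are a standard tool for large linear systems
\begin{equation}\label{system}
Ax=b .
\end{equation}
Throughout this paper $A\in\R^{n\times n}$ is symmetric positive definite (SPD). Starting from a zero first guess, such a solver takes its $k$-th estimate in
\begin{equation}\label{krylov}
\K_k:=\mathrm{Span}\{b,Ab,\dots,A^{k-1}b\}.
\end{equation}
An orthogonal projection method (OPM), such as the conjugate gradient method or the full orthogonalization method (FOM), selects the vector $\breve{x}_k\in\K_k$ whose residual is orthogonal to $\K_k$. This vector minimizes the $A$-norm of the error. A randomized orthogonal projection method (ROPM) tests orthogonality only after multiplication by a \textit{sketching matrix} $\Omega\in\R^{\ell\times n}$ with few rows. Inner products become cheaper, but the resulting estimate $x_k$ need not be optimal.

The sketched Petrov-Galerkin condition is due to Balabanov and Nouy~\cite{BN}. It was brought to Krylov solvers in~\cite{BG} and to matrix functions in~\cite{GS}; see~\cite{survey} for a survey. The main theorem of Timsit, Grigori and Balabanov~\cite[Theorem~3.1]{TGB} quantifies the loss of optimality:
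\begin{equation}\label{bound}
\|x-x_k\|_A\le\left(1+\alpha_k^2\beta_k^2\right)^{\frac12}\|x-\breve{x}_k\|_A ,
\end{equation}
with $\alpha_k$ and $\beta_k$ as recalled in Section~\ref{sec:quasi}. In their experiments this bound follows the error closely, including its spikes.

Later works compare the randomized and the standard methods through their Hessenberg matrices. Palitta, Schweitzer and Simoncini~\cite{PSS} use the fact that, in a common basis, these matrices differ only in the last column. This column is corrected in~\cite{GKSS}, and its effect on the Ritz values under Gaussian sketching is studied in~\cite{ZT}. Our argument works with residuals. That a Galerkin residual is a multiple of the next basis vector, whatever the inner product, is classical~\cite{EE,Saad}; Krieger and Schweitzer~\cite{KS} use this principle for sketched solvers of differential equations.

The only earlier proof of~\eqref{bound} that we know is the original one. It first bounds $\|x_k-\breve{x}_k\|_A^2$ by a chain of five equalities, in which projectors are inserted, followed by a weighted Cauchy-Schwarz inequality. It then identifies $\alpha_k$ as the ratio of the last Arnoldi coordinates of $x_k$ and $\breve{x}_k$. Finally it substitutes, divides by $\|x_k-\breve{x}_k\|_A$, and returns to the error by the Pythagorean theorem.

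We keep from~\cite{TGB} the identification of $\alpha_k$, obtained by testing against $x-\breve{x}_{k-1}$, and show that no estimate of $x_k-\breve{x}_k$ is needed. The equation that identifies $\alpha_k$ already links the residuals $r_k=b-Ax_k$ and $\breve{r}_k=b-A\breve{x}_k$ through the sketched projector $\Pks$:
\[
r_k-\alpha_k\breve{r}_k=-\alpha_k\Pks\breve{r}_k .
\]
Taking the squared $A^{-1}$-norm of both sides gives
\begin{equation}\label{identityintro}
\|x-x_k\|_A^2=\left(1+\alpha_k^2\beta_k^2-(1-\alpha_k)^2\right)\|x-\breve{x}_k\|_A^2 .
\end{equation}
Thus~\eqref{bound} is an identity with one square dropped. We assume only what gives~\eqref{bound} a meaning: $x_k$ and $\Pks$ exist, and $\K_{k+1}\neq\K_k$. The proof makes no use of the quality of the sketch.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:quasi} proves~\eqref{identityintro}, and shows that the same expansion of a square also improves the other quasi-optimality bound of~\cite{TGB}, which requires an accurate embedding. Section~\ref{sec:arnoldi} interprets $\alpha_k$ for the randomized Arnoldi solver, and Section~\ref{sec:example} gives a small example.

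\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We follow the notation of~\cite{TGB}, where a breve marks the quantities of the deterministic method. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|z\|_A^2=\langle z,Az\rangle$, and $\Pk$ for the orthogonal projector onto $\K_k$. We set $\K_0=\{0\}$ and $\breve{x}_0=0$. Arithmetic is exact. A nonzero first guess $x_0$ is handled by applying the results to the system $A(x-x_0)=b-Ax_0$.

\subsection{Standard Krylov methods}

Fix $k\geq1$ with $\K_{k+1}\neq\K_k$, so that $b,Ab,\dots,A^kb$ are linearly independent. Then $b\notin A\K_k$, that is, $x\notin\K_k$. For $1\le j\le k+1$, the Arnoldi vector $\breve{v}_j$ is a unit vector of $\K_j$ orthogonal to $\K_{j-1}$.

The OPM estimate $\breve{x}_j\in\K_j$ is defined by $\breve{r}_j=A(x-\breve{x}_j)\perp\K_j$. We use this condition in the form
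\begin{equation}\label{galerkin}
\langle x-\breve{x}_j,\;b-Ay\rangle=\|x-\breve{x}_j\|_A^2\qquad\text{for all } y\in\K_j .
\end{equation}
Indeed, the left-hand side equals $\langle\breve{r}_j,x-y\rangle$, which does not depend on $y\in\K_j$ and can be evaluated at $y=\breve{x}_j$.

\subsection{Random sketching}

We write $z\perp^\Omega\K_k$ when $\Omega z\perp\Omega\K_k$. Suppose that $\Omega$ is injective on $\K_k$, and choose a basis $V_k$ of $\K_k$ such that $\Omega V_k$ has orthonormal columns. The \textit{sketched orthogonal projector} is $\Pks=V_k(\Omega V_k)^t\Omega$. It maps $\R^n$ onto $\K_k$, fixes every vector of $\K_k$, and vanishes exactly on the vectors $z\perp^\Omega\K_k$.

For $0\le\epsilon<1$, the matrix $\Omega$ is an \textit{$\epsilon$-embedding} of a subspace if all $u,w$ in that subspace satisfy
\begin{equation}\label{embedding}
|\langle\Omega u,\Omega w\rangle-\langle u,w\rangle|\le\epsilon\,\|u\|\,\|w\| .
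\end{equation}
Such a matrix is injective on the subspace. Property~\eqref{embedding} is used only in Proposition~\ref{prop:embedding}.

\section{Randomized Orthogonal Projection Methods}

This section contains the proof of the main result, Theorem~\ref{thm:main}. We begin with the estimates to which it applies.

\begin{definition}[after~\cite{TGB}]
Let $\Omega$ be injective on $\K_k$. An ROPM estimate at step $k$ is a vector $x_k\in\K_k$ whose residual $r_k=b-Ax_k$ satisfies $r_k\perp^\Omega\K_k$, or equivalently $\Pks r_k=0$.
\end{definition}

Nothing is lost by assuming $\K_{k+1}\neq\K_k$. Otherwise both residuals lie in $\K_k$ and equal their projections, which are zero, so $x_k=\breve{x}_k=x$.

\subsection{Quasi-optimality conditions}\label{sec:quasi}

By~\eqref{galerkin} with $j=k$ and $y=x_k$, we have $\langle A^{-1}\breve{r}_k,r_k\rangle=\|x-\breve{x}_k\|_A^2$. Expanding the square therefore gives, for every $t\in\R$,
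\begin{equation}\label{square}
\|A^{-\frac12}(r_k-t\breve{r}_k)\|^2=\|x-x_k\|_A^2+(t^2-2t)\,\|x-\breve{x}_k\|_A^2 .
\end{equation}
Each of the two results below comes from one choice of $t$. The first is not needed for the second.

\begin{proposition}\label{prop:embedding}
Let $A$ be SPD and $\K_{k+1}\neq\K_k$. If $\Omega$ is an $\epsilon$-embedding of $\K_{k+1}$ with $\epsilon^2\cond(A)<1$, then an ROPM estimate $x_k$ satisfies
\[
\|x-x_k\|_A\le\left(1-\epsilon^2\cond(A)\right)^{-\frac12}\|x-\breve{x}_k\|_A .
\]
\end{proposition}

\begin{proof}
The nonzero vector $\breve{r}_k$ spans the orthogonal complement of $\K_k$ in $\K_{k+1}$, so $\Pk r_k=r_k-t\breve{r}_k$ for some $t$. Since $r_k\perp^\Omega\K_k$, applying~\eqref{embedding} to $\Pk r_k$ and $r_k$ gives $\|\Pk r_k\|\le\epsilon\|r_k\|$. As $t^2-2t\geq-1$, relation~\eqref{square} yields
\[
\|x-x_k\|_A^2-\|x-\breve{x}_k\|_A^2\le\epsilon^2\|A^{-1}\|\,\|r_k\|^2\le\epsilon^2\cond(A)\,\|x-x_k\|_A^2 .\qedhere
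\]
\end{proof}

With $\eta=\epsilon\,\cond(A)^{1/2}<1$, this replaces the factor $(1+\eta)/(1-\eta)$ of~\cite[Proposition~3.1]{TGB} by $(1-\eta^2)^{-1/2}$. The condition $\eta<1$ remains severe for ill-conditioned systems. The main theorem has no such condition.

\begin{theorem}\label{thm:main}
Let $A$ be SPD, let $\K_{k+1}\neq\K_k$, and let $x_k$ be an ROPM estimate. Then the coefficients
\begin{align*}
\alpha_k&:=\frac{\langle x-\breve{x}_{k-1},\Pk A\breve{v}_k\rangle}{\langle x-\breve{x}_{k-1},\Pks A\breve{v}_k\rangle},\\
\beta_k&:=\|A^{-\frac12}\Pks\breve{v}_{k+1}\|\,\langle\breve{v}_{k+1},A\breve{v}_k\rangle\,\frac{\langle\breve{v}_k,\breve{x}_k\rangle}{\|x-\breve{x}_k\|_A}
\end{align*}
are well defined, and
\begin{equation}\label{identity}
\|x-x_k\|_A^2=\left(1+\alpha_k^2\beta_k^2-(1-\alpha_k)^2\right)\|x-\breve{x}_k\|_A^2 .
\end{equation}
In particular the bound~\eqref{bound} holds, with equality if and only if $\alpha_k=1$.
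\end{theorem}

\begin{proof}
Write $x_k=y+c\,\breve{v}_k$ with $y\in\K_{k-1}$. The vector $b-Ay=r_k+cA\breve{v}_k$ lies in $\K_k$, so it equals its projection $c\,\Pks A\breve{v}_k$. Together with~\eqref{galerkin} for $j=k-1$, this gives
\[
r_k=-c\,(I-\Pks)A\breve{v}_k,\qquad
c\,\langle x-\breve{x}_{k-1},\Pks A\breve{v}_k\rangle=\|x-\breve{x}_{k-1}\|_A^2>0 .
\]
The case $\Omega=I$ gives the same relations for $\breve{r}_k$, $\Pk$ and $\breve{c}=\langle\breve{v}_k,\breve{x}_k\rangle$. Hence $\alpha_k$ is well defined and $c=\alpha_k\breve{c}$. Since $(I-\Pks)\Pk=0$, it follows that
\begin{equation}\label{residuals}
r_k=\alpha_k(I-\Pks)\,\breve{r}_k .
\end{equation}
Moreover $\breve{r}_k=-\breve{c}\,(I-\Pk)A\breve{v}_k=-\breve{c}\,\langle\breve{v}_{k+1},A\breve{v}_k\rangle\,\breve{v}_{k+1}$, so the definition of $\beta_k$ gives $|\beta_k|\,\|x-\breve{x}_k\|_A=\|A^{-\frac12}\Pks\breve{r}_k\|$. By~\eqref{residuals} and~\eqref{square},
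\[
\alpha_k^2\beta_k^2\,\|x-\breve{x}_k\|_A^2=\|A^{-\frac12}(r_k-\alpha_k\breve{r}_k)\|^2=\|x-x_k\|_A^2+(\alpha_k^2-2\alpha_k)\,\|x-\breve{x}_k\|_A^2 ,
\]
which is~\eqref{identity}.
\end{proof}

The proof uses only that $\Pks$ is a linear projector onto $\K_k$ that annihilates $r_k$. The theorem therefore holds for every such projector, whether or not it comes from a sketch.

The identity also shows which term the bound neglects: the squared factor in~\eqref{bound} exceeds the true one by exactly $(1-\alpha_k)^2$.

\subsection{Randomized Arnoldi}\label{sec:arnoldi}

The standard and the randomized Arnoldi solvers compute their estimates from the matrices $\breve{H}_k=\breve{V}_k^tA\breve{V}_k$ and $H_k=(\Omega V_k)^t\Omega AV_k$, where $\breve{V}_k=[\breve{v}_1,\dots,\breve{v}_k]$. The last-column observation of~\cite{PSS} turns the relation $c=\alpha_k\breve{c}$ into a formula that does not involve $x$.

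\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, $H_k$ is nonsingular and $\alpha_k=\det\breve{H}_k/\det H_k$.
\end{corollary}

\begin{proof}
The matrices $H_k$ and $\breve{H}_k$ represent the operators $\Pks A$ and $\Pk A$ on $\K_k$. These operators agree on $\K_{k-1}$, so their matrices in the basis $\breve{V}_k$ share their first $k-1$ columns. Cramer's rule for the last coordinate in $\Pks Ax_k=b$ and $\Pk A\breve{x}_k=b$ gives $c\det H_k=\breve{c}\det\breve{H}_k$. The right-hand side is nonzero, because $\breve{c}\neq0$ and $\breve{H}_k$ is SPD.
\end{proof}

Thus $\alpha_k$ is the product of the standard Ritz values divided by the product of the sketched ones. This is consistent with the experiments of~\cite[Section~5]{TGB}, where the largest spikes came with unusually small eigenvalues of $H_k$.

\section{An example}\label{sec:example}

We check~\eqref{identity} on a system that can be solved by hand. Take $k=1$, a real number $s\neq-\frac12$, and
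\[
A=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad \Omega=\begin{pmatrix}1&s\end{pmatrix}.
\]
Then $x=(5,-2)^t$, $\breve{x}_1=b$ and $x_1=b/(1+2s)$. The definitions give $\alpha_1=1/(1+2s)$ and $\beta_1^2=5s^2$. A direct computation yields $\|x-\breve{x}_1\|_A^2=4$ and $\|x-x_1\|_A^2=4(1+s^2\alpha_1^2)$. The squared factor in~\eqref{bound} is $1+5s^2\alpha_1^2$, and its excess over the true value is $4s^2\alpha_1^2=(1-\alpha_1)^2$, as predicted. For $s=-\frac12$ the denominator of $\alpha_1$ vanishes and no ROPM estimate exists.

\end{document}
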